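\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dM}{d_{\mathcal{M}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\alg}{\textsc{SheetRank}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{Vol}

\title{Recovering Manifold Structure\\ When Noise Exceeds the Branch Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for recovering the topology and geodesic distances of a manifold from noisy samples usually depend on the separation $s$ between its branches. We remove this dependence for closed embedded hypersurfaces of bounded curvature and volume. We assume that the sampling density is bounded above and below and is nearly equal at points that are close in the ambient space. We also assume that the hypersurface is connected, or else that the density is close to a known constant. Each sample may be moved adversarially by a distance $\tau$ that is small compared with the radius of curvature $r$, however large it is compared with $s$. A polynomial-time algorithm then prunes the nearest neighbor graph so that, with high probability, its clique complex has the correct homotopy type. In dimension $m$, the complex also gives geodesic distances, between points of the hypersurface near the $n$ samples, with error $O(\tau+r(\log n/n)^{2/m})$. No such result holds in codimension two or more. There, for Gaussian noise of any known variance $\sigma^2$ and small $s$, we determine the logarithm of the sample complexity up to constant factors. With the dimensions and a large enough bound on volume and diameter fixed, polynomially many samples in $r/s$ suffice if and only if $\sigma^2=O(rs\log(r/s))$.
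\end{abstract}

\section{Introduction}

A nearest neighbor graph misrepresents a manifold when it joins points that are close in the ambient space and far apart along the manifold. One such shortcut edge can change the inferred topology and a large share of the inferred distances \cite{BS02}. Saidi, Hickok and Blumberg \cite{SHB25} proposed to find shortcuts by their Ollivier--Ricci curvature, and showed experimentally that pruning them improves many downstream tasks.

Their analysis follows \cite{BSLT00} in describing a manifold by two lengths: the radius of curvature $r_0$ and the branch separation $s_0$. It requires the noise and the connection radius to be smaller than both, and it detects shortcuts in the limit of vanishing noise. Shortcuts do the most damage in the opposite regime, where $s_0$ is smaller than the noise or the sample spacing. The samples from different branches then mix, and no method can tell which branch produced a given point.

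We ask whether the manifold can still be recovered in this regime. The answer depends on the codimension. Nearby branches of a hypersurface cannot cross, so they form an ordered stack, and the number of samples in a stack reveals how many branches it has. These counts turn out to determine how the branches connect. We can therefore assign each sample to a branch \emph{at random} and prune the edges that conflict with the assignment. Many samples land on the wrong branch, but the pruned graph has the right geometry.

In higher codimension, branches can twist around each other, and counting does not detect the twist. Under Gaussian noise we find how many samples it takes to detect it. Up to a logarithmic factor, the critical noise level is the geometric mean $\sqrt{r_0s_0}$.

\subsection{Contributions}

All results concern closed manifolds of bounded volume with $r_0\ge1$, sampled from a density bounded above and below.

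\begin{enumerate}
\item We give a pruning algorithm for hypersurfaces whose guarantee does not involve $s_0$ (Theorem \ref{thm:hyp}). It recovers the homotopy type and geodesic distances under adversarial noise of small constant size. It needs a locally balanced density, together with either connectedness or a density close to a known constant.
\item For Gaussian noise of known variance and manifolds in a fixed ball of $\R^D$ with $s_0\ge s$, we show that $D\,e^{C\Lambda}$ samples suffice to recover the homotopy type, and distances to within $O(s)$ (Theorem \ref{thm:upper}). Here
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(\sigma,s)=\log\frac1s+\frac1{\sqrt s}\log\Bigl(1+\frac{\sigma^2}{\sqrt s}\Bigr).
\end{equation}
\item In codimension at least two, for small $s$ and a large enough volume bound, $e^{c\Lambda}$ samples are needed even to count components. Under adversarial noise of size $s$, no sample size suffices (Theorem \ref{thm:lower}).
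\end{enumerate}

\subsection{Related Work}

\textbf{Recovery under a reach condition.} The reach of a manifold is governed by its curvature and its narrowest bottleneck \cite{AKC19}. The standard guarantees for homology \cite{NSW08,NSW11,BRSSW12}, geodesic distances \cite{BSLT00,AC20,ABL23} and manifold fitting \cite{FILN19,LY26} assume a lower bound on it, and take any noise to be small in comparison. For noiseless $C^2$ manifolds with reach bounded below, Arias-Castro and Chau \cite{AC20} measure lengths in a mesh and obtain an error quadratic in the sample spacing. We also measure lengths in a complex, and get an error of the same order for hypersurfaces with no bound on the reach. The curvature-based guarantees of \cite{SHB25,SHRB25} assume that branches or components are farther apart than the connection radius.

\textbf{Recovery without reach.} Intersecting or immersed manifolds can be separated when their tangent spaces differ where they meet \cite{ALZ17,Tin23}. Their union can be estimated as a set without this assumption \cite{AB24}. Our branches may be parallel and arbitrarily close over large regions, and we recover how they connect.

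\textbf{Large Gaussian noise.} Genovese et al.\ \cite{GPVW12} showed that Hausdorff rates are logarithmic at a fixed noise level. Fefferman et al.\ \cite{FILN23} reach Hausdorff accuracy $\delta$ at any noise level, with a sample size exponential in $\sigma^2/\delta^2$, for manifolds with reach bounded below that satisfy a convex position condition. Theorem \ref{thm:upper} has exponent $O(\sigma^2/\delta+\log(1/\delta))$ and needs neither condition. Unlike \cite{FILN23}, it gives no bound on running time.

\textbf{Borrowed ideas.} That integer weights on a branched surface determine an embedded surface is classical in topology \cite{FO84}. Multiplicities play a similar role for limits of simple plane curves \cite{BM04}. We use Lagunov's inradius theorem \cite{Lag60,How} and Majhi's quantitative form of Latschev's theorem \cite{Maj23}. Nonnegative polynomials that vanish on a candidate support, and unbiased estimates of moments, are standard for finite mixtures; see \cite{WY20}. Hiding an oscillation under Gaussian noise is the method of \cite{GPVW12}.

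\section{Background and Definitions}

\subsection{Differential and Riemannian Geometry}

\textbf{Manifold parameters.} Let $\M\subset\R^D$ be a smooth embedded $m$-manifold that is compact and has no boundary. It need not be connected. Its geodesic distance is $\dM$, which is infinite between components. Following \cite{BSLT00,SHB25}, $1/r_0(\M)$ is the largest ambient acceleration of a unit-speed geodesic, and $s_0(\M)$ is the largest $s$ for which $|p-q|<s$ forces $\dM(p,q)\le\pi r_0(\M)$. By \cite[Lemma 3]{BSLT00},
\begin{equation}\label{eq:sep}
|p-q|<s_0(\M)\quad\Longrightarrow\quad \dM(p,q)\le2|p-q|.
\end{equation}

\textbf{Standing assumptions.} Points are drawn from a probability measure $\mu$ on $\M$ with density $\rho$ with respect to volume. We take the lower bound on the radius of curvature as the unit of length, fix $V\ge1$, and assume throughout that
\begin{equation}\label{eq:standing}
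r_0(\M)\ge1,\qquad \vol(\M)\le V,\qquad 1/V\le\rho\le V.
\end{equation}
The letters $c,C$ denote positive constants that depend only on $m$ and $V$ and may change from line to line. The constants $K,L\ge1$ also depend only on $m$ and $V$. We write $\omega_m$ for the volume of the unit ball of $\R^m$.

\textbf{Local structure.} These assumptions bound the number of branches near a point, though not the gaps between them.

\begin{prop}\label{prop:local}
Under \eqref{eq:standing}, the following hold.
\begin{enumerate}
\item[(a)] $|\exp_pv-p-v|\le|v|^2/2$. The angle between $T_p\M$ and $T_q\M$ is at most $\dM(p,q)$. If $\dM(p,q)\le1$, then $\dM(p,q)\le\frac65|p-q|$.
\item[(b)] Sectional curvatures lie in $[-2,1]$, the convexity radius is at least $c$, and $\exp_p$ is $2$-bi-Lipschitz on the ball of radius $c$. For $t\le1$, intrinsic balls of radius $t$ have volume between $ct^m$ and $Ct^m$, and $\M$ has an intrinsic $t$-net of size at most $Ct^{-m}$. Each component has intrinsic diameter at most $C$.
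\item[(c)] For $x\in\R^D$, let $Q(x)=\{q\in\M:|q-x|\le\frac1{10},\ q-x\perp T_q\M\}$. Its points are at intrinsic distance at least $\frac9{10}$ from each other, and there are at most $K$ of them. Each $y\in\M$ with $|y-x|\le\frac1{10}$ equals $\exp_qv$ for some $q\in Q(x)$ with $|q-x|\le|y-x|$ and $|v|\le3|y-x|$. Moreover, $\mu(B(x,t))\le Ct^m$ for all $t>0$.
\end{enumerate}
\end{prop}

We take $K\ge8^mV/\omega_m$.

\subsection{Nearest Neighbor Graphs and Faithful Pruning}

The $\eps$-graph of a finite set joins all pairs at distance less than $\eps$. By Proposition \ref{prop:local}(a), two points of $\M$ at ambient distance $O(\eps)$ have intrinsic distance either $O(\eps)$ or more than $1$. In the second case we call the pair a \emph{shortcut}. The threshold in \cite{SHB25} is $(\pi+1)r_0(\M)$ in place of $1$. By Schur's comparison theorem, the two definitions agree for pairs at ambient distance at most $1/2$.

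When the noise exceeds $s_0$, we cannot decide which edges are shortcuts between the true noiseless points. We ask instead for a pruning that is exactly right for \emph{some} placement of the vertices on $\M$.

\begin{definition}\label{def:faithful}
A graph on finitely many points $x_i\in\R^D$ is \emph{faithful to $\M$ at scale $\eps$, with mesh $\eta\le\eps/100$}, if there are \emph{anchors} $P_i\in\M$ such that:
\begin{enumerate}
\item $|x_i-P_i|\le L\eps^2$ for every $i$;
\item every point of $\M$ is within intrinsic distance $\eta$ of an anchor;
\item $\{i,k\}$ is an edge exactly when $|x_i-x_k|<\eps$ and $\dM(P_i,P_k)\le1$.
\end{enumerate}
\end{definition}

Let $d_G$ be the shortest-path distance with Euclidean edge lengths. Map the clique complex of $G$ to $\R^D$, affinely on each simplex. Let $\hat d(i,k)$ be the infimum, over paths from $i$ to $k$ in the abstract complex, of the length of the image. Then $|x_i-x_k|\le\hat d(i,k)\le d_G(i,k)$.

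\begin{prop}\label{prop:faithful}
Let $G$ be faithful to $\M$ at scale $\eps\le c$ with mesh $\eta$. Then its clique complex is homotopy equivalent to $\M$. Two vertices lie in one component of $G$ exactly when their anchors lie in one component of $\M$. For such vertices,
\[
|\hat d(i,k)-\dM(P_i,P_k)|\le C\eps^2,\qquad
|d_G(i,k)-\dM(P_i,P_k)|\le C(\eps^2+\eta^2/\eps^2).
\]
\end{prop}

\section{Method and Theoretical Results}

We first describe \alg, our pruning algorithm for samples $X_1,\dots,X_n\in\R^{m+1}$. It attaches to each $X_i$ an approximate unit normal $\nu_i$. This defines a height and a horizontal position,
\[
t_i(y)=\langle y-X_i,\nu_i\rangle,\qquad u_i(y)=y-X_i-t_i(y)\nu_i .
\]
It also attaches two \emph{markers} $y_i^-$ and $y_i^+$, which lie in empty layers below and above $X_i$. We say that $k$ is \emph{linked} to $i$ if $|X_k-X_i|<\eps$ and $|t_i(X_k)|\le3L\eps^2$. In particular, $i$ is linked to itself. For a marker $y$ of a vertex linked to $i$, let $n_i(y)$ count the samples with $|u_i|\le\eps$ whose height lies between $t_i(y_i^-)$ and $t_i(y)$. The count has a minus sign if $t_i(y)<t_i(y_i^-)$. The margin $w$ below is a constant multiple of $\eps^2$, fixed along with $L$ in \eqref{eq:w}.

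\begin{algorithm}[H]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\Require samples $X_1,\dots,X_n$, radius $\eps$, parameters $K,L,w$
\State $E\gets$ edges of the $\eps$-graph
\For{$i=1,\dots,n$} \Comment{locate the stack}
\State $\nu_i\gets$ the vector in an $\eps$-net of $S^m$ with the most samples in $\{|u_i|\le\eps,\ |t_i|\le3\eps^2\}$
\State find $a^-\in[-L\eps^2,-L\eps^2/2]$ and $a^+\in[L\eps^2/2,L\eps^2]$ with no sample in $\{|u_i|\le\eps,\ |t_i-a^\pm|\le3w\}$
\State $y_i^\pm\gets X_i+a^\pm\nu_i$
\EndFor
\State convert the counts $n_i(y)$ to integers $N_i(y)$, and set $N_i\gets N_i(y_i^+)$ \Comment{count sheets}
\State draw $j_i$ uniformly from $\{1,\dots,N_i\}$, independently for each $i$ \Comment{assign ranks}
\For{$\{i,k\}\in E$ with $i<k$} \Comment{compare ranks}
\State $(y,j)\gets(y_k^-,j_k)$ if $\langle\nu_i,\nu_k\rangle>0$, and $(y_k^+,N_k+1-j_k)$ otherwise
\If{$k$ is not linked to $i$, or $j_i\ne j+N_i(y)$}
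\State remove $\{i,k\}$ from $E$
\EndIf
\EndFor
\State \Return $E$
\end{algorithmic}
\end{algorithm}

Counts are converted in one of two ways. If the density is close to a known constant $\rho_0$, we round $n_i(y)/(n\omega_m\eps^m\rho_0)$ to the nearest integer. Otherwise we use only ratios. We round each $n_i(y)/n_i(y_i^+)$, and each $n_k(y_k^+)/n_i(y_i^+)$ for $\{i,k\}\in E$, to the nearest fraction with denominator at most $K$. We then take the integers $N_i(y)$ that have these ratios, have greatest common divisor $1$, and satisfy $N_i>0$. If any step is infeasible, the algorithm reports failure.

Matching ranks is the monotone transport plan between two neighborhoods in the normal direction. Ollivier--Ricci curvature records the cost of transport between neighborhoods, whereas \alg{} asks whether the plan carries one endpoint's sheet to the other's.

Let $Z_1,\dots,Z_n$ be independent draws from $\mu$, with $n\ge2$. Let $X_i$ be any points with $|X_i-Z_i|\le\tau$. They may depend on all the $Z_k$, but not on the algorithm's random ranks. For a small enough $c$ and a large enough $C$, we assume:
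\begin{enumerate}
\item (\emph{Noise and sampling}) $\tau\le\eps^2$, $\ \eps\le c$, and $n\eps^m\ge C\log n$.
\item (\emph{Balanced density}) $\rho(p)\le(1+c)\rho(q)$ whenever $|p-q|\le4\eps$.
\item (\emph{Calibration}) Either $\M$ is connected, or we are given $\rho_0$ with $|\rho/\rho_0-1|\le c$ on $\M$.
\end{enumerate}
None of these mentions $s_0$. Assumption 2 holds for uniform sampling. For small $\eps$, it also holds when $\rho$ is the restriction of an unknown Lipschitz function on the ambient space. Some form of Assumption 3 is necessary, since noise can collapse two close concentric spheres onto one.

\begin{thm}[Hypersurfaces Need No Branch Separation]\label{thm:hyp}
Let $D=m+1$, and suppose that \eqref{eq:standing} and Assumptions 1--3 hold. With probability at least $1-1/n$, \alg{} returns a graph that is faithful to $\M$ at scale $\eps$, with mesh at most $C(\eps^2+(\log n/n)^{1/m})$.
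\end{thm}

Combining this with Proposition \ref{prop:faithful} at the smallest admissible $\eps$ gives the following.

\begin{cor}\label{cor:rate}
In the setting of Theorem \ref{thm:hyp}, take $\eps=\max\{\sqrt\tau,(C\log n/n)^{1/m}\}$. With probability at least $1-1/n$, the clique complex of the pruned graph is homotopy equivalent to $\M$, and
\[
|X_i-P_i|+|\hat d(i,k)-\dM(P_i,P_k)|\le C\bigl(\tau+(\log n/n)^{2/m}\bigr)
\]
for all $i,k$ in the same component.
\end{cor}

\begin{rmk}
The term $\tau$ cannot be improved, since spheres of radii $1$ and $1+\tau$ can produce the same data. If $s_0>(L+1)\eps^2$, then \eqref{eq:sep} gives $\dM(P_i,Z_i)\le C\eps^2$. In that case the pruned edges are exactly the shortcuts between the true points $Z_i$, although $s_0$ may still be far smaller than $\eps$.
\end{rmk}

\begin{rmk}\label{rmk:const}
Take $\eps$ and $n$ to be constants. Gaussian noise of a small constant variance then moves all $n$ points by less than $\eps^2$ with high probability. So a \emph{constant} number of such samples determines the homotopy type of a uniformly sampled connected hypersurface with probability $0.9$, however small $s_0$ is.
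\end{rmk}

We turn to general codimension and drop Assumptions 1--3. Now $X_i=Z_i+\sigma W_i$, where the $W_i$ are independent standard Gaussian vectors in $\R^D$, independent of the $Z_i$, and $\sigma\ge0$ is known. Recall $\Lambda$ from \eqref{eq:Lambda}.

\begin{thm}[Upper Bound Under Gaussian Noise]\label{thm:upper}
Suppose that \eqref{eq:standing} holds and $\M\subset B(0,V)$.
\begin{enumerate}
\item[(a)] Let $0<\delta\le1/2$. From $n\ge D\,e^{C\Lambda(\sigma,\delta)}$ samples one can construct a set within Hausdorff distance $\delta$ of $\M$, with probability at least $0.99$. No bound on $s_0$ is needed.
\item[(b)] Let $s_0(\M)\ge s$, where $s\le1/2$, and let $\eps\le c\sqrt s$. From $n\ge D\,e^{C\Lambda(\sigma,\eps^2)}$ samples one can construct a graph that is faithful to $\M$ at scale $\eps$, with probability at least $0.99$.
\end{enumerate}
\end{thm}

The vertices in (b) are estimated points rather than samples. At $\eps=c\sqrt s$ the sample size is $D\,e^{C\Lambda(\sigma,s)}$. Our last theorem shows that this exponent has the right order.

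\begin{thm}[Lower Bound in Higher Codimension]\label{thm:lower}
Let $D\ge m+2$, let $V$ be large enough in terms of $m$, and let $0<s\le c$. Consider the pairs $(\M,\rho)$ that satisfy \eqref{eq:standing}, $\M\subset B(0,V)$ and $s_0(\M)\ge s$.
\begin{enumerate}
\item[(a)] Under arbitrary noise of size $\tau\ge s$, no estimator finds the number of components with probability at least $2/3$ for every such pair, whatever the sample size.
\item[(b)] Under Gaussian noise with any $\sigma\ge0$, an estimator that does so needs $n\ge e^{c\Lambda(\sigma,s)}$.
\end{enumerate}
Both statements remain true if $\rho$ is within a factor $1\pm C\sqrt s$ of a known constant.
\end{thm}

For fixed $D\ge m+2$, the number $n^*$ of samples needed to recover the homotopy type therefore satisfies $\log n^*\asymp\Lambda(\sigma,s)$ at every noise level. Restoring the lower bound $r$ on the radius of curvature, this reads
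\[
\log n^*\asymp\log\frac rs+\frac{\sigma^2}{rs}\qquad\text{when }\sigma^4\le r^3s .
\]
For larger $\sigma$ we have $\Lambda\ge c\sqrt{r/s}$. So $n^*$ is polynomial in $r/s$ exactly when $\sigma^2=O(rs\log(r/s))$. At the constant noise level of Remark \ref{rmk:const}, adding one ambient dimension raises the cost from a constant to more than $e^{c\sqrt{r/s}}$, even for densities close to a known constant.

\section{Conclusion}

For closed hypersurfaces with a balanced density, either connected or with a nearly constant known density, branch separation has no effect on our recovery guarantee. In higher codimension it sets the tolerable noise: order $s$ for adversarial noise, and order $\sqrt{rs}$, up to a logarithm, for Gaussian noise and polynomially many samples. These results are theoretical, and we have not optimized their constants. We do not treat manifolds with boundary, where one would also have to decide which sheet of a stack ends. It also remains open to attain Theorem \ref{thm:upper} in time polynomial in $n$ and $D$.

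\appendix
\section{Appendix}

\subsection{\alg{} Time Complexity}

The net of directions has $O(\eps^{-m})=O(n)$ elements, so each normal takes $O(n^2)$ arithmetic operations. Markers are found by sorting heights. There are $O(n^2)$ counts $n_i(y)$, each computed in $O(n)$ operations. Converting them requires a traversal of the graph and a greatest common divisor computation on bounded integers. The total is $O(n^3)$.

\subsection{Proofs}

We prove the theorems first, then the lemmata, then the propositions. The propositions use none of the lemmata or theorems, and each lemma uses only Proposition \ref{prop:local} and earlier lemmata.

\subsubsection{Theorems \ref{thm:hyp}, \ref{thm:upper} and \ref{thm:lower}}

For Theorem \ref{thm:hyp}, Lemmas \ref{lem:normal} and \ref{lem:sheets} show that near $X_i$ the manifold is an ordered stack of at most $K$ almost horizontal graphs, called the \emph{sheets of $i$}. Lemma \ref{lem:counts} shows that $n_i(y)$ is nearly proportional to the signed number $N_i^*(y)$ of sheets between $y_i^-$ and $y$. Lemma \ref{lem:linked} compares the stacks of neighbors, and Lemma \ref{lem:gcd} fixes the unit in which sheets are counted.

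\begin{proof}[Proof of Theorem \ref{thm:hyp}]
Work on the event of Lemma \ref{lem:sampling}.

\emph{The sheet counts are exact.} By Lemma \ref{lem:counts}, the markers exist, $|N_i^*(y)|\le K$, $N_i^*(y_i^+)\ge1$, and
\[
\bigl|n_i(y)/(n\omega_m\eps^m\rho(Z_i))-N_i^*(y)\bigr|\le\beta,
\]
where $\beta$ is a constant that we may take as small as we wish. If $\rho_0$ is given, rounding yields $N_i(y)=N_i^*(y)$.

Suppose instead that $\M$ is connected. For an edge $\{i,k\}$, the values $\rho(Z_i)$ and $\rho(Z_k)$ agree up to a factor $1+c$. So each ratio used by the algorithm is within $1/(3K^2)$ of the corresponding ratio of the $N^*$. Distinct fractions with denominators at most $K$ differ by at least $1/K^2$, so all these ratios are recovered exactly. The $\eps$-graph is connected, because the $Z_i$ are $\eps/400$-dense in $\M$. The ratios therefore determine the family $N_i^*(y)$ up to a common factor. By Lemma \ref{lem:gcd} its greatest common divisor is $1$, and again $N_i(y)=N_i^*(y)$.

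\emph{Anchors.} The segment $I_i=[y_i^-,y_i^+]$ meets $\M$ in exactly $N_i$ points. Let $P_i$ be the $j_i$-th of them, counted from $y_i^-$. Then $|P_i-X_i|\le L\eps^2$.

\emph{Edges.} Let $|X_i-X_k|<\eps$. If $k$ is not linked to $i$, then $\dM(P_i,P_k)>1$ by Lemma \ref{lem:linked}(a), and the edge is removed. Suppose $k$ is linked to $i$. Number the sheets of $i$ upward, and let $b$ of them lie below $y_i^-$. Then $P_i$ lies on sheet $b+j_i$. By Lemma \ref{lem:linked}(b), $P_k$ lies on sheet $b+N_i(y)+j$, with $(y,j)$ as in the algorithm. The edge is kept exactly when these are the same sheet. By Lemma \ref{lem:sheets}, that happens exactly when $\dM(P_i,P_k)\le1$.

\emph{Mesh.} Condition on the data. Independently for each $i$, with probability at least $1/K$, the anchor $P_i$ lies on the sheet of $Z_i$. In that case $\dM(P_i,Z_i)\le2\eps^2$. Take an intrinsic $\eta_0$-net with at most $n$ points, where $\eta_0$ is as in Lemma \ref{lem:sampling}. Each net point has at least $3K\log n$ of the $Z_i$ within distance $\eta_0$. The probability that none of them is anchored on its own sheet is at most $n^{-3}$. So, except with probability $n^{-2}\le1/(2n)$, the mesh is at most $2\eta_0+2\eps^2\le\eps/100$.
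\end{proof}

For Theorem \ref{thm:upper}, the main point is that frequencies up to $1/h$ locate $\M$ to accuracy $O(h^2)$, however close its branches are. Lemma \ref{lem:tests} supplies the band-limited test functions that show this.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) Let $h=c_*\sqrt\delta$ and $c_1$ be as in Lemma \ref{lem:tests}. By part (a) of that lemma, every test $g$ satisfies $\int g\,d\mu=\int\hat\mu\,d\gamma$. Here $\hat\mu$ is the characteristic function of $\mu$, and $\gamma$ is a known complex measure on $\{|\xi|\le1/h\}$ of total variation at most $h^{-C}$. Apply Lemma \ref{lem:cf} with a large enough exponent. With probability at least $0.99$, we obtain real estimates of $\int g\,d\mu$ with error at most $c_1h^m$ for all tests at once. The required sample size is $D\,e^{C\Lambda(\sigma,h^2)}$, and $\Lambda(\sigma,h^2)\le C\Lambda(\sigma,\delta)$.

Let $S$ be the set of $p\in B(0,V)$ for which there is an $m$-plane $T$ through $p$ such that every test at $(p,T)$ has estimate at least $3c_1h^m$. Lemma \ref{lem:tests}(b) gives $\M\subset S$. Lemma \ref{lem:tests}(c) gives $\dist(p,\M)<\delta$ for all $p\in S$.

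(b) Apply (a) with $\delta=\eps^2$, so that $5\delta<s$. Let $\{x_i\}$ be a maximal $\delta$-separated subset of $S$, and let $P_i$ be a point of $\M$ nearest to $x_i$. Every $p\in\M$ is within $\delta$ of some $x_i$, and then $\dM(p,P_i)\le4\delta$ by \eqref{eq:sep}. Join $i$ to $k$ if $|x_i-x_k|<\eps$ and some chain of vertices in $B(x_i,2\eps)$ connects them with steps of length at most $3\delta$.

Let $|x_i-x_k|<\eps$. If $\dM(P_i,P_k)\le1$, this distance is at most $\frac65(\eps+2\delta)$, and following the geodesic gives such a chain. Conversely, suppose a chain exists. Consecutive anchors along it are at intrinsic distance at most $10\delta$, by \eqref{eq:sep}. All of them are within Euclidean distance $3\eps$ of $P_i$. By induction along the chain and Proposition \ref{prop:local}(a), all are within intrinsic distance $4\eps$ of $P_i$. So the graph is faithful.
\end{proof}

For Theorem \ref{thm:lower} we use two strands that twist around a common core. The parity of the number of half-twists decides whether they form one component or two.

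\begin{proof}[Proof of Theorem \ref{thm:lower}]
Extra coordinates carry no information, so we take $D=m+2$.

\emph{Construction.} For angles $\theta,\psi$ and $\zeta\in S^{m-1}$, put
\[
F(\theta,\psi,\zeta)=\bigl((30+(10+s\cos\psi)\cos\theta)\,\zeta,\ (10+s\cos\psi)\sin\theta,\ s\sin\psi\bigr).
\]
When $m=1$, use only $\zeta=1$. Setting $s=0$ gives a parametrization $F_0(\theta,\zeta)$ of a connected hypersurface $\mathcal B\subset\R^{m+1}$ whose principal curvatures are at most $1/10$ in absolute value. Let $\chi:\R\to\R$ be smooth, with
\[
\chi(\theta+2\pi)=\chi(\theta)+k\pi\quad(k\in\mathbb Z),\qquad|\chi'|\le s^{-1/2},\qquad|\chi''|\le s^{-1}.
\]
Let $\M_\chi$ be the image under $F$ of $\{\psi\equiv\chi(\theta)\bmod\pi\}$. It is embedded, because $F$ is an embedding. It has one component for odd $k$ and two for even $k$.

Locally, each strand is parametrized by $F_0$ plus a perturbation whose first derivatives are $O(\sqrt s)$. The second $\theta$-derivative of the perturbation has norm at most $2+O(\sqrt s)$, and its other second derivatives are $O(\sqrt s)$. Since $|\partial_\theta F_0|=10$, the curvature of $\M_\chi$ is at most $\frac1{10}+\frac2{100}+O(\sqrt s)\le1$.

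If two points of $\M_\chi$ are at distance less than $s$, their parameters $(\theta,\zeta)$ differ by $O(s)$. Their angles $\psi$ then differ by $O(\sqrt s)$ or by $\pi+O(\sqrt s)$. The pair $(s\cos\psi,s\sin\psi)$ consists of the signed distance to $\mathcal B$ in $\R^{m+1}$ and the last coordinate, so it is a $1$-Lipschitz function of the point. This excludes the second case. The points thus lie on one strand, at intrinsic distance $O(s)$, and $s_0(\M_\chi)\ge s$.

Define $\mu_\chi$ by drawing $\zeta$ and the strand uniformly, and $\theta$ with density proportional to $(3+\cos\theta)^{m-1}$. Then $F_0(\theta,\zeta)$ is uniform on $\mathcal B$, and $\mu_\chi$ has density $(1+O(\sqrt s))/(2\vol\mathcal B)$. So $(\M_\chi,\mu_\chi)$ belongs to the class when $V$ is large.

(a) Moving $F(\theta,\psi,\zeta)$ to $F_0(\theta,\zeta)$ displaces it by $s$. The resulting data have the same law for every $\chi$.

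(b) Suppose two choices of $\chi$ have opposite parity, and the laws of one observation differ by $\Delta$ in total variation. Then success with probability $2/3$ under both requires $n\Delta\ge1/3$. We use two such pairs.

First compare $\chi=0$ with a function that rises from $0$ to $\pi$ on an interval of length $C\sqrt s$ and is constant on the rest of a period. The two measures agree off that interval. Hence
\begin{equation}\label{eq:lb1}
n\ge cs^{-1/2}.
\end{equation}

Next let $\sigma>0$ and $\chi=k\theta/2$, where $k$ is $\lfloor s^{-1/2}\rfloor$ or $\lfloor s^{-1/2}\rfloor+1$. Let $\phi_\sigma$ be the density of the noise, and let $\lambda(\theta)$ be $(3+\cos\theta)^{m-1}$ normalized to have mean $1$. Set
\[
\Psi(\theta,\psi)=\lambda(\theta)\,\mathbb E_\zeta\,\phi_\sigma(\,\cdot-F(\theta,\psi,\zeta))\in L^1(\R^D).
\]
The density $p_k$ of an observation is the average of $\Psi$ over the subgroup $\{2\psi\equiv k\theta\}$ of the torus. Let $p_\infty$ be its average over the whole torus. On the subgroup, $\psi$ is uniform, and given $\psi$ the angle $\theta$ is uniform on $k$ equally spaced values. Writing $\Psi_j(\psi)$ for the Fourier coefficients in $\theta$, we obtain
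\[
\|p_k-p_\infty\|_1\le\sup_\psi\sum_{l\ne0}\|\Psi_{lk}(\psi)\|_1 .
\]
The function $\Psi$ is entire in $\theta$. At $\theta\pm\ii y$ with $y>0$, we have $|\operatorname{Im}F|\le11\sinh y$ and $|\lambda|\le Ce^{my}$. Also $|\phi_\sigma(x-F)|=\phi_\sigma(x-\operatorname{Re}F)\,e^{|\operatorname{Im}F|^2/2\sigma^2}$. Shifting the contour gives
\[
\|\Psi_j(\psi)\|_1\le C\exp\bigl(-|j|y+my+61\sigma^{-2}\sinh^2y\bigr).
\]
Choose $y=\frac1{1000}\log(1+\sigma^2k)$. Then
\[
122\sinh^2y\le122y^2e^{2y}\le y(e^{1000y}-1)=y\sigma^2k .
\]
Since $k\ge4m$, it follows that $\|\Psi_{lk}\|_1\le Ce^{-|l|ky/4}$. Summing gives $\|p_k-p_\infty\|_1\le Ce^{-ky/4}$ when $ky\ge1$, and this bound is trivial otherwise. Comparing the two values of $k$ through $p_\infty$ yields
\begin{equation}\label{eq:lb2}
n\ge c\exp\bigl(cs^{-1/2}\log(1+\sigma^2s^{-1/2})\bigr).
\end{equation}
This also holds trivially for $\sigma=0$. Multiplying \eqref{eq:lb1} by \eqref{eq:lb2} gives $n^2\ge e^{c\Lambda(\sigma,s)}$ for small $s$.
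\end{proof}

\subsubsection{Lemmata}

We will twice use an elementary fact. If $a$ is a nonzero affine function on a ball $B\subset\R^m$, then
\begin{equation}\label{eq:sublevel}
\vol\{v\in B:|a(v)|\le\vartheta\sup\nolimits_B|a|\}\le C\vartheta\vol B .
\end{equation}
Indeed, let $R$ be the radius. If $R|\nabla a|\ge\frac14\sup_B|a|$, the set lies in a slab of width $8\vartheta R$. Otherwise $|a|\ge\frac12\sup_B|a|$ on all of $B$.

Lemmas \ref{lem:angle}--\ref{lem:gcd} are set under the hypotheses of Theorem \ref{thm:hyp}. The constant $L$ is fixed after Lemma \ref{lem:sheets}, and the constants in Assumptions 1--3 are chosen last. The first lemma says that nearby branches of a hypersurface are almost parallel.

\begin{lemma}\label{lem:angle}
(a) Suppose a hyperplane $H$ makes an angle at most $1/10$ with $T_p\M$. Then $\M$ contains a graph through $p$ of a function $f$, defined on the disc of radius $1/4$ in $H$ centered at the projection of $p$, with $\|D^2f\|\le3$.

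(b) For $p,q\in\M$, the angle $\alpha$ between $T_p\M$ and $T_q\M$ satisfies $\sin\alpha\le8|p-q|^{1/2}$.
\end{lemma}

\begin{proof}
(a) Lift the radii of the disc to $\M$, starting at $p$. While the tangent plane makes an angle at most $\pi/4$ with $H$, the lift has length at most $\sqrt2/4$. By Proposition \ref{prop:local}(a), the angle is then at most $\frac1{10}+\frac{\sqrt2}4<\frac\pi4$. So all the lifts exist and form a smooth graph with $|\nabla f|\le1$. The curvature bound gives $\|D^2f\|\le(1+|\nabla f|^2)^{3/2}\le3$.

(b) Put $t=|p-q|^{1/2}>0$ and suppose $\sin\alpha>8t$, so that $t<1/8$. Take $p=0$ and the graph from (a) over $T_p\M$. Then $|f(u)|\le\frac32|u|^2$ and $|\nabla f(u)|\le3|u|$. Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=q$ whose initial velocity has vertical component $\sin\alpha$. On $[-t,t]$ we have $|\gamma|\le2t$. The point $\gamma(t)$ lies above the graph, and $\gamma(-t)$ below it, each by at least
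\[
t\sin\alpha-t^2-\tfrac12t^2-6t^2>0 .
\]
So $\gamma$ meets the graph at a point $z$. Since $\M$ is embedded, it has a single tangent plane at $z$. This plane is within angle $t$ of $T_q\M$ and within angle $6t$ of $T_p\M$. Thus $\alpha\le7t$, a contradiction.
\end{proof}

Let $\mu_n$ be the empirical measure of the noiseless points $Z_i$. A \emph{cylinder} is a rigid image of the product of an $m$-ball and an interval.

\begin{lemma}\label{lem:sampling}
There is $\eta_0=C(\log n/n)^{1/m}$ with the following property. Fix $\beta_0>0$, and take the lower bound on $n\eps^m/\log n$ in Assumption 1 large enough. Then $\eta_0\le\eps/400$, and with probability at least $1-1/(2n)$:
\begin{enumerate}
\item[(a)] every intrinsic ball of radius $\eta_0$ contains at least $3K\log n$ of the $Z_i$;
\item[(b)] $|\mu_n(S)-\mu(S)|\le\beta_0\eps^m$ for every cylinder $S$ of diameter at most $10\eps$.
\end{enumerate}
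\end{lemma}

\begin{proof}
Part (a) follows from Chernoff's bound and a union bound over an intrinsic $\eta_0/2$-net, which has at most $n$ points.

Cylinders are defined by boundedly many polynomial inequalities of bounded degree, so their VC dimension is bounded in terms of $m$. The relative deviation inequality of Vapnik and Chervonenkis \cite[Section 5]{BBL05} gives, with probability at least $1-1/(4n)$,
\[
|\mu_n(S)-\mu(S)|\le C\Bigl(\sqrt{\mu(S)\log n/n}+\log n/n\Bigr)\quad\text{for all cylinders }S.
\]
For the cylinders in (b), $\mu(S)\le C\eps^m$ by Proposition \ref{prop:local}(c).
\end{proof}

The next five lemmata hold deterministically on this event, for a small enough $\beta_0$.

\begin{lemma}\label{lem:normal}
The vector $\nu_i$ makes an angle at most $C\eps$ with the normal line of $\M$ at $Z_i$.
\end{lemma}

\begin{proof}
Let $\nu$ be a vector of the net within $\eps$ of a unit normal at $Z_i$. If $\dM(Z_k,Z_i)\le\eps/2$, then $|X_k-X_i|\le\eps$ and
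\[
|\langle X_k-X_i,\nu\rangle|\le2\eps^2+\eps^2/8+\eps^2/2\le3\eps^2 .
\]
By Lemma \ref{lem:sampling}(a) and a packing of the ball, there are at least $cn\eps^m$ such $k$. The slab of the maximizer $\nu_i$ contains at least as many samples. Their noiseless points lie in the cylinder $S=\{|u_i|\le2\eps,\ |t_i|\le4\eps^2\}$. So $\mu(S)\ge c\eps^m$ by Lemma \ref{lem:sampling}(b).

By Proposition \ref{prop:local}(b) and (c), there is $q\in Q(X_i)$ such that $\exp_qv\in S$ for a fraction at least $c$ of the ball $\{v\in T_q\M:|v|\le9\eps\}$. For these $v$, the affine function $a(v)=\langle q+v-X_i,\nu_i\rangle$ satisfies $|a(v)|\le45\eps^2$. By \eqref{eq:sublevel}, $|a|\le C\eps^2$ on the whole ball.

The resulting bound on $\nabla a$ shows that $\nu_i$ is within angle $C\eps$ of the normal line at $q$. Since $q-X_i$ lies along that line, the bound on $a(0)$ gives $|q-X_i|\le C\eps^2$. Now apply Lemma \ref{lem:angle}(b) to $q$ and $Z_i$.
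\end{proof}

From here on we use the coordinates $(u,t)=(u_i,t_i)$, and put $B_i=\{|u|\le3\eps,\ |t|\le5L\eps^2\}$.

\begin{lemma}\label{lem:sheets}
There is $C_0$, independent of $L$, such that the following holds when $\eps$ is small in terms of $L$. The set $\M\cap B_i$ is covered by the graphs of functions $f_1<\dots<f_J$ on $\{|u|<1/8\}$, where $J\le K$. These graphs, the sheets of $i$, lie in $\M$, and
\[
|\nabla f_j(u)|\le C_0\sqrt L\,\eps\qquad\text{for }|u|\le3\eps .
\]
If $p$ lies on a sheet and $|u(p)|\le3\eps$, then every point within intrinsic distance $1/10$ of $p$ lies on that sheet. Two points of $\M\cap B_i$ lie on the same sheet exactly when their intrinsic distance is at most $1$.
\end{lemma}

\begin{proof}
Lemmas \ref{lem:angle}(a) and \ref{lem:normal} give a graph through $Z_i$ with $|f|\le C\eps^2$ and $|\nabla f|\le C\eps$ on $\{|u|\le3\eps\}$. Every $q\in\M\cap B_i$ is within $(5L+C)\eps^2$ of this part of the graph. By Lemma \ref{lem:angle}(b), $T_q\M$ is within angle $C\sqrt L\,\eps$ of horizontal. Lemma \ref{lem:angle}(a) then gives a graph through $q$ over $\{|u|<1/8\}$ with the stated gradient bound.

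Each graph is open in $\M$. The set where two of the functions agree is therefore both open and closed, so distinct graphs are disjoint and ordered. Each has volume at least $\omega_m8^{-m}$, so there are at most $K$.

A path in $\M$ of length at most $1/10$ that starts at $p$ stays over the open disc. The set of times at which it lies on the sheet of $p$ is open and closed, so it stays on that sheet. Finally, two points of $\M\cap B_i$ with $\dM\le1$ have $\dM\le1/10$, by Proposition \ref{prop:local}(a). Conversely, two points of $B_i$ on one sheet have $\dM\le C\eps$.
\end{proof}

We now set
\begin{equation}\label{eq:w}
w=(6C_0\sqrt L+2)\eps^2,\qquad\text{with $L$ so large that }16Kw<L\eps^2 .
\end{equation}
Each $f_j$ varies by at most $w-2\eps^2$ on $\{|u|\le3\eps\}$. In particular, if $Z_k$ lies on sheet $j$ and $|u(Z_k)|\le3\eps$, then
\begin{equation}\label{eq:height}
|t(X_k)-f_j(u)|<w\qquad\text{for all }|u|\le3\eps .
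\end{equation}

\begin{lemma}\label{lem:counts}
The markers exist. Let $y$ be a marker of a vertex linked to $i$. Over $\{|u|\le3\eps\}$, each sheet of $i$ lies entirely above or entirely below the height $t(y)$. Let $N_i^*(y)$ be the number of sheets below $y$ minus the number below $y_i^-$. The sheet of $Z_i$ lies between $y_i^-$ and $y_i^+$. For any fixed $\beta>0$, suitable constants in Assumptions 1 and 2 give
\[
\bigl|n_i(y)/(n\omega_m\eps^m\rho(Z_i))-N_i^*(y)\bigr|\le\beta .
\]
\end{lemma}

\begin{proof}
A sample with $|u|\le\eps$ and $|t|\le2L\eps^2$ has its noiseless point in $B_i$. By \eqref{eq:height}, its height is within $w$ of some $f_j(0)$. The forbidden values of $a^\pm$ therefore have total length at most $8Kw<L\eps^2/2$, and the markers exist. The sheet of $Z_i$ has $|f_j(0)|<w$, so it passes between them.

By Lemma \ref{lem:sampling}(a), each sheet contains some $Z_k$ with $|u(Z_k)|\le\eps/2$. The choice of $a^\pm$ and \eqref{eq:height} then give $|f_j(u)-a^\pm|>2w$ for all $j$ and all $|u|\le3\eps$. The ball of radius $2w$ about $y_i^\pm$ lies in $B_i$, so it misses $\M$. This holds for every $i$. Thus every marker is at distance more than $2w$ from $\M$.

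A marker $y$ of a vertex linked to $i$ has $|u(y)|\le2\eps$ and $|t(y)|\le4L\eps^2$. Since $|f_j(u(y))-t(y)|>2w$, we get
\begin{equation}\label{eq:margin}
|f_j(u)-t(y)|>w>\tau\qquad\text{for all $j$ and all }|u|\le3\eps .
\end{equation}
This proves the claim about the sheets. It also shows that noise cannot move a point of $\M\cap B_i$ across the height $t(y)$.

Let $S^\pm$ be the cylinders $\{|u|\le\eps\pm\eps^2\}$ between the heights of $y_i^-$ and $y$. By \eqref{eq:margin},
\[
n\mu_n(S^-)\le|n_i(y)|\le n\mu_n(S^+).
\]
Each cylinder meets $\M$ in exactly $|N_i^*(y)|$ graphs over its full base. Each graph has volume $\omega_m\eps^m(1+O(\eps))$. On it, $\rho$ agrees with $\rho(Z_i)$ up to the factor in Assumption 2. Lemma \ref{lem:sampling}(b) completes the proof.
\end{proof}

\begin{lemma}\label{lem:linked}
Let $|X_i-X_k|<\eps$.
\begin{enumerate}
\item[(a)] Suppose $p,p'\in\M$ are within $L\eps^2$ of $X_i,X_k$ respectively, and $\dM(p,p')\le1$. Then $k$ is linked to $i$.
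\item[(b)] Suppose $k$ is linked to $i$. Then $Z_k$ and $I_k=[y_k^-,y_k^+]$ lie in $B_i$, and $\nu_k$ is within angle $C\eps$ of $\pm\nu_i$. The set $I_k\cap\M$ consists of one point on each sheet of $i$ between $y_k^-$ and $y_k^+$, met in order.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Proposition \ref{prop:local}(a) and Lemma \ref{lem:sheets}, $p'$ lies on the sheet of $p$. Since $|u(p')|\le2\eps$, we have $|t(p')|\le L\eps^2+w$. Hence $|t(X_k)|\le3L\eps^2$.

(b) The inclusions follow from the definition of linking. So $Z_k$ lies on a sheet of $i$, and Lemmas \ref{lem:normal} and \ref{lem:sheets} give the bound on the angle. Each function $t-f_j(u)$ is then strictly monotone along $I_k$, in the same direction for all $j$. This gives the last claim.
\end{proof}

Counting alone cannot distinguish one sheet from several sheets of lower density. The next lemma shows that connectedness removes this ambiguity. We use Lagunov's theorem \cite{Lag60,How}: \emph{a compact domain in Euclidean space whose boundary is smooth and connected, with principal curvatures in $[-1,1]$, contains a ball of radius $2/\sqrt3-1$.}

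\begin{lemma}\label{lem:gcd}
If $\M$ is connected, the integers $N_i^*(y)$ have greatest common divisor $1$.
\end{lemma}

\begin{proof}
Let $g$ be a positive common divisor. The hypersurface $\M$ bounds a compact domain $\Omega$. Call a marker of $i$ \emph{outer} if it lies on the side of the sheet of $Z_i$ to which the outward normal of $\Omega$ at $Z_i$ points. Let $e_i$ be the number of sheets of $i$ strictly between the sheet of $Z_i$ and the outer marker.

Suppose $\dM(Z_i,Z_k)\le\eps/2$. By Lemma \ref{lem:linked}(a), $k$ is linked to $i$. The points $Z_i,Z_k$ lie on one sheet of $i$, and their outward normals point to the same side of it. By Lemma \ref{lem:linked}(b) and the last statement of Lemma \ref{lem:sheets}, $e_k$ is the number of sheets of $i$ between this sheet and the outer marker of $k$. So $e_i-e_k$ is a difference of two of the numbers $N_i^*(y)$, and is divisible by $g$. Since $\M$ is connected and the $Z_i$ are $\eta_0$-dense, all the $e_i$ are congruent modulo $g$.

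Let $p$ be a point of $\M$ farthest from the origin. An open ball of radius $1/7$ that misses $\M$ is tangent to $\M$ at $p$ on the outer side. Choose $Z_i$ within intrinsic distance $\eta_0$ of $p$. Then $p$ lies on the sheet of $Z_i$. The vertical segment of length $3L\eps^2$ that leaves $p$ on the outer side is almost normal to $\M$, so it lies in that ball apart from $p$ itself. Hence $e_i=0$.

Now take a largest ball in $\Omega$. It touches $\M$, and by Lagunov's theorem its radius exceeds $1/7$. The same argument gives a vertex $k$ with no sheet between the sheet of $Z_k$ and its other marker. So $e_k=N_k^*(y_k^+)-1\equiv-1\pmod g$. Therefore $g=1$.
\end{proof}

The last two lemmata are set under the hypotheses of Theorem \ref{thm:upper}(a). Let $h=c_*\sqrt\delta$, where $c_*\le1/2$ is a small constant. In each dimension, fix a radial Schwartz function $\varphi\ge0$ that is at least $1$ on the unit ball and has Fourier transform supported in the unit ball. For example, take a multiple of the squared Fourier transform of a nonnegative radial bump supported in the ball of radius $1/2$.

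Let $T$ be an affine $m$-plane through a point $p$. Choose affine $m$-planes $T_1,\dots,T_J$, with $0\le J\le K$ and $\dist(p,T_j)\ge\delta$. Choose also an affine subspace $E$ of dimension at most $d_0$ that contains $T$ and all the $T_j$. Here $d_0$ is a large constant depending only on $m$ and $V$. Let $\Pi$ be the orthogonal projection onto $E$, and put
\[
d_j=\max\{\dist(v,T_j):v\in T,\ |v-p|\le h\}\ge\delta .
\]
A \emph{test at $(p,T)$} is any function of the form
\begin{equation}\label{eq:test}
g(x)=\varphi\Bigl(\frac{\Pi x-p}{h}\Bigr)\prod_{j=1}^J\Bigl(\frac{\dist(\Pi x,T_j)}{d_j}\Bigr)^{2^j}.
\end{equation}
The exponents grow so that each exceeds the sum of the earlier ones. This handles branches whose distances from $T$ have very different sizes.

\begin{lemma}\label{lem:tests}
There are constants $c_*,c_1>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Every test has the form $g(x)=\int e^{\ii\langle\xi,x\rangle}d\gamma(\xi)$, where $\gamma$ is supported in $\{|\xi|\le1/h\}$ and has total variation at most $h^{-C}$.
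\item[(b)] If $p\in\M$ and $T=p+T_p\M$, every test at $(p,T)$ has $\int g\,d\mu\ge4c_1h^m$.
\item[(c)] If $\dist(p,\M)\ge\delta$, then for every $T$ some test at $(p,T)$ has $\int g\,d\mu\le c_1h^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $p=0$, and put $k_0=2^{K+1}$. The constants $c,C$ in this proof do not depend on $c_*$.

(a) For $y\in E$ we have $g(hy)=\varphi(y)P(y)$, where $P$ is a polynomial of degree at most $k_0$. On the unit ball, $|P|\le(1+h/\delta)^{k_0}\le h^{-C}$. So the coefficients of $P$ are at most $h^{-C}$. The Fourier transform of $\varphi P$ on $E$ is thus supported in the unit ball and has $L^1$ norm at most $h^{-C}$. Fourier inversion and rescaling give (a).

(b) For each $j$ there is an affine function $a_j$ with $|a_j|\le\dist(\cdot,T_j)$ that attains the value $d_j$ on $B=\{v\in T:|v|\le h\}$. By \eqref{eq:sublevel}, there is a constant $\vartheta\in(0,1)$ such that, on at least half of $B$, $\dist(v,T_j)\ge\vartheta d_j$ for all $j$. For such $v$, the point $x=\exp_pv$ satisfies $|\Pi x|\le h$ and $|\Pi x-v|\le h^2/2$. If $c_*^2\le\vartheta$, then $g(x)\ge(\vartheta/2)^{k_0}$. These points have $\mu$-measure at least $ch^m$, and $g\ge0$ everywhere. This proves (b), with $c_1$ independent of $c_*$.

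(c) Let $T_j$ be the affine tangent planes at the points $q_j$ of $Q(0)$, ordered so that $d_1\le\dots\le d_J$. They are admissible, since $\dist(0,T_j)=|q_j|\ge\delta$. Let $E$ be spanned by $T$, the $T_j$ and a $\frac1{100}$-net of $\M$. Its dimension is bounded in terms of $m$ and $V$, which determines $d_0$. For $x\in\M$, put $b=1+|x|/h$.

Suppose first that $|x|\le1/10$. By Proposition \ref{prop:local}(a) and (c), there is an index $i$ with
\[
\dist(\Pi x,T_i)\le\dist(x,T_i)\le5|x|^2\le\min\{5h^2b^2,\ |x|/2\}.
\]
In particular, $|\Pi x|\ge|x|/2$. Let $z$ be the point of $T_i$ nearest to $\Pi x$, and let $z'$ be the point of $T$ nearest to $z$. Then $|z'|\le|z|\le2|x|$. Also $|z-q_i|\le|z|$, because $z-q_i\perp q_i$.

By the definition of $d_j$, we have $|q_j|\le d_j$, and the largest principal angle between $T$ and $T_j$ has sine at most $2d_j/h$. This angle is symmetric in the two planes, because they have equal dimension. Hence $|z-z'|\le4bd_i$ and $\dist(z',T_j)\le4bd_j$. Since $h^2\le d_i$, we obtain
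\[
\dist(\Pi x,T_j)\le13b^2\max\{d_i,d_j\}\qquad\text{for every }j .
\]
Using $\sum_{j<i}2^j<2^i$, the product in \eqref{eq:test} is at most
\[
Cb^{2k_0}\Bigl(\frac{h^2}{d_i}\Bigr)^{2^i}\prod_{j<i}\Bigl(\frac{d_i}{\delta}\Bigr)^{2^j}
\le Cb^{2k_0}\Bigl(\frac{h^2}{\delta}\Bigr)^{2^i}\le Cc_*^4\,b^{2k_0}.
\]

Suppose now that $|x|>1/10$. Then $\dist(x,E)\le1/100$, so again $|\Pi x|\ge|x|/2$. Here $1/h\le10b$, so each ratio in \eqref{eq:test} is at most $1+|x|/h^2\le11b^2$. The product is at most $Cb^{2k_0}\le Chb^{2k_0+1}$.

In both cases, the rapid decay of $\varphi$ and the bound $h\le c_*$ give $g(x)\le Cc_*b^{-m-1}$. Since $\mu(B(0,t))\le Ct^m$, summing over dyadic shells gives $\int b^{-m-1}d\mu\le Ch^m$. So $\int g\,d\mu\le Cc_*h^m$, which is at most $c_1h^m$ for small $c_*$.
\end{proof}

\begin{lemma}\label{lem:cf}
Fix $a\ge1$ and let $h\le1/2$. From $D\,e^{C\Lambda(\sigma,h^2)}$ samples one can estimate $\hat\mu(\xi)=\int e^{\ii\langle\xi,x\rangle}d\mu(x)$ to within $h^a$, uniformly on $\{|\xi|\le1/h\}$, with probability at least $0.99$. Here $C$ may also depend on $a$.
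\end{lemma}

\begin{proof}
Fix $\xi$. We construct a statistic $Y$ of one sample $X=Z+\sigma W$ such that
\begin{equation}\label{eq:stat}
|\mathbb EY-\hat\mu(\xi)|\le h^a/3,\qquad \|Y\|_{L^2}\le A:=\exp\bigl(Ch^{-1}\log(1+\sigma^2/h)\bigr).
\end{equation}
If $\sigma^2\le h$, take $Y=e^{\sigma^2|\xi|^2/2}e^{\ii\langle\xi,X\rangle}$. It is unbiased, and $|Y|\le e^{\sigma^2/2h^2}\le A$.

If $\sigma^2>h$, let $\ell=\lceil C'/h\rceil$, where $C'\ge e^2V$ is large enough that $e^{-\ell}\le h^a/3$. Draw an independent standard normal variable $U$ and set
\[
Y=\sum_{j=0}^{\ell}\frac{\ii^j}{j!}\bigl(\langle\xi,X\rangle+\ii\sigma|\xi|U\bigr)^j .
\]
The expression in parentheses is $\langle\xi,Z\rangle+\sigma|\xi|\Gamma$, where $\Gamma$ is independent of $Z$ and has independent standard normal real and imaginary parts. For $j\ge1$ we have $\mathbb E\Gamma^j=0$ and $\mathbb E|\Gamma|^{2j}=2^jj!$. So $\mathbb EY$ is the mean of the Taylor polynomial of $e^{\ii\langle\xi,Z\rangle}$. Its bias is at most $(V/h)^{\ell+1}/(\ell+1)!\le e^{-\ell}$. Put $x=(V+\sigma\sqrt{2\ell})/h$. Then $x/\ell\le1+\sigma/\sqrt h$, and Minkowski's inequality gives
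\[
\|Y\|_{L^2}\le\sum_{j\le\ell}\frac{x^j}{j!}\le e^\ell(1+\sigma/\sqrt h)^\ell\le A .
\]
This proves \eqref{eq:stat}.

The function $\hat\mu$ is $V$-Lipschitz. It therefore suffices to estimate $\mathbb EY$ to within $h^a/3$ on an $h^a/(3V)$-net of the ball, which has at most $h^{-CD}$ points. Apply the median-of-means estimator to the real and imaginary parts, and take a union bound over the net. This uses $CA^2h^{-2a}D\log(1/h)\le D\,e^{C\Lambda(\sigma,h^2)}$ samples.
\end{proof}

\subsubsection{Propositions}

\begin{proof}[Proof of Proposition \ref{prop:local}]
(a) The second fundamental form has norm at most $1$. So unit-speed geodesics satisfy $|\gamma''|\le1$, and parallel unit vector fields along them turn at rate at most $1$. This gives the first two claims. It also gives $\langle\gamma'(t),\gamma'(0)\rangle\ge\cos t$, and hence $|\gamma(t)-\gamma(0)|\ge\sin t$, for $t\le\pi$. For $t\le1$ we have $\sin t\ge\frac56t$.

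(b) The Gauss equation gives the curvature bounds. By the chord bound just proved, geodesic loops have length at least $\pi$. Klingenberg's lemma and the standard comparison theorems then bound the injectivity radius, the convexity radius, the distortion of $\exp_p$ and the volumes of balls. The bounds on nets and diameters follow by packing, since $\vol(\M)\le V$.

(c) Along a unit-speed geodesic that starts at $q\in Q(x)$, the function $\frac12|\gamma-x|^2$ has initial derivative $0$. Its second derivative is at least $1-|\gamma-x|$, which is positive for times less than $9/10$. So no other point of $Q(x)$ is closer than $9/10$, and packing bounds the size of $Q(x)$.

Given $y$, let $q$ minimize the distance to $x$ over the closed intrinsic ball of radius $1/2$ about $y$. Then $|q-y|\le2|y-x|$, so $\dM(q,y)\le3|y-x|<1/2$ by (a). Thus $q$ is an interior minimum and belongs to $Q(x)$. For $t\le1/10$, it follows that $\M\cap B(x,t)$ is covered by $K$ intrinsic balls of radius $3t$. For larger $t$, the bound on $\mu(B(x,t))$ is trivial.
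\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:faithful}]
Edges only join vertices anchored in the same component of $\M$, so we may treat one component at a time. Write $d=\dM(P_i,P_k)$.

\emph{Lower bound.} Let $y$ be the image of a point of a simplex with vertex $i$. The anchors of this simplex are within intrinsic distance $2\eps$ of $P_i$. So its vertices, and hence $y$, are within $C\eps^2$ of the plane $P_i+T_{P_i}\M$. It follows that $y$ is within $C\eps^2$ of $\exp_{P_i}v$ for some $|v|\le2\eps$.

By Proposition \ref{prop:local}(c), there is a unique $\pi(y)\in Q(y)$ within intrinsic distance $1/4$ of $P_i$. It satisfies $|\pi(y)-y|\le C\eps^2$ and $\dM(\pi(y),P_i)\le3\eps$. By uniqueness it does not depend on the choice of vertex, so $\pi$ is well defined on the abstract complex.

Differentiating the condition $y-\pi(y)\perp T_{\pi(y)}\M$ shows that $\pi$ is smooth on each simplex, with derivative in $y$ of norm at most $(1-C\eps^2)^{-1}$. Moreover $\dM(\pi(x_i),P_i)\le C\eps^2$. Projecting a path gives $d\le(1+C\eps^2)\hat d(i,k)+C\eps^2$. Since $d\le C$,
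\[
d_G(i,k)\ge\hat d(i,k)\ge d-C\eps^2 .
\]

\emph{Upper bounds.} If $d\le\eps/2$, then $i$ and $k$ are adjacent or equal, and $d_G(i,k)\le d+2L\eps^2$. Otherwise divide a minimizing geodesic at points $p_0=P_i,\dots,p_N=P_k$, with spacing in $[\eps/4,\eps/2]$. Then $N\le C/\eps$. Consider points $z_j=p_j+e_j$ with $z_0=x_i$ and $z_N=x_k$. Suppose that $|e_j|\le\bar e\le\eps$ and that the normal part of $e_j$ at $p_j$ is $O(\eps^2)$. We claim that
\begin{equation}\label{eq:polygon}
\sum_j|z_{j+1}-z_j|\le d+C\eps^2+C\bar e^2/\eps^2 .
\end{equation}
Let $v_j$ be the unit vector along $p_{j+1}-p_j$. Then
\[
|z_{j+1}-z_j|\le|p_{j+1}-p_j|+\langle v_j,e_{j+1}-e_j\rangle+C\bar e^2/\eps .
\]
The acceleration of the geodesic is normal to $\M$, and normal spaces turn at rate at most $1$. So $v_{j-1}-v_j$ has norm $O(\eps)$, and its tangential part at $p_j$ is $O(\eps^2)$. Hence $|\langle v_{j-1}-v_j,e_j\rangle|\le C\eps^3$. Summation by parts, with $|e_0|,|e_N|\le L\eps^2$, proves \eqref{eq:polygon}.

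For $d_G$, let each intermediate $z_j$ be a vertex anchored within $\eta$ of $p_j$. Consecutive vertices are adjacent, and we may take $\bar e=\eta+L\eps^2$. This gives the stated bound.

For $\hat d$, let $S_j$ be the set of vertices anchored within intrinsic distance $\eps/5$ of $p_j$. Each union $S_j\cup S_{j+1}$ is a clique. For every unit vector $e\in T_{p_j}\M$, some vertex $x$ is anchored within $\eps/100$ of $\exp_{p_j}(\eps e/10)$. This vertex belongs to $S_j$ and has $\langle x-p_j,e\rangle>0$. So the convex hull of $S_j$ contains a point $z_j$ with $z_j-p_j\perp T_{p_j}\M$. The whole hull is within $C\eps^2$ of the tangent plane, so $|z_j-p_j|\le C\eps^2$. With these intermediate points, the polygon is the image of a path in the complex, and \eqref{eq:polygon} applies with $\bar e=C\eps^2$.

\emph{Homotopy type.} An edge has $\hat d(i,k)=|x_i-x_k|<\eps$. Conversely, if $\hat d(i,k)<\eps$, then $|x_i-x_k|<\eps$ and $d\le1$, so $\{i,k\}$ is an edge. The clique complex is therefore the Vietoris--Rips complex of the vertex set under $\hat d$, whose simplices are the sets of diameter less than $\eps$. Identifying vertices at distance zero does not change its homotopy type. The resulting metric space $S$ is within Gromov--Hausdorff distance $\eps/100+C\eps^2<\eps/14$ of $\M$.

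We apply \cite[Theorem 3.7]{Maj23} with $\zeta=1/14$. For a closed connected Riemannian manifold $\M$ and a compact metric space $S$, it states that the Vietoris--Rips complex of $S$ at scale $\eps$ is homotopy equivalent to $\M$ whenever
\[
14\,d_{GH}(S,\M)<\eps<\tfrac78\Delta(\M).
\]
Here $\Delta(\M)$ is the smaller of the convexity radius and $\pi/(4\sqrt\kappa)$, where $\kappa$ is the largest sectional curvature; the second term is omitted if $\kappa\le0$. Proposition \ref{prop:local}(b) gives $\Delta(\M)\ge c$, which completes the proof.
\end{proof}

\end{document}
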